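# Generalized Laplace Inference in Multiple Change-Points Models with Proportionally Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and Perron showed that, with a fixed number of regressors, Generalized Laplace (GL) estimators of break dates have either a Bayes-type or an argmax limit law. They left open the case of a growing number of regressors. We derive the limit law when the numbers $q$ of changing and $p$ of stable coefficients may be as large as a fraction of the sample size $T$. No sparsity is assumed. The size $v_T$ of the shrinking breaks need only satisfy $Tv_T^2/\sqrt q\to\infty$, without which no estimator is consistent. The rate and the effective amount of smoothing both change once $q$ is comparable to $Tv_T^2$. When $q$ is proportional to $T$, the limit is in general asymmetric and its scale involves the kurtosis of the errors. For a single break with $p+q=o(T)$, a smoothing parameter computed from the sup-$F$ statistic makes the GL estimator locally asymptotically minimax under Gaussian errors.

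**Keywords:** Asymptotic Distribution, Break Date, Generalized Laplace Inference, Many Regressors, Quasi-Bayes.

## 1 Introduction

In the linear regression with multiple breaks of Bai and Perron (1998), the break dates are usually estimated by least squares (LS). Casini and Perron (2022), henceforth CP, exponentiate the LS criterion, as in Chernozhukov and Hong (2003), and report a mean or a quantile of the resulting quasi-posterior. Their main theorem concerns shrinking breaks of size $v_T$. The error of this Generalized Laplace (GL) estimator is of order $v_T^{-2}$. Its limit law is of Bayes type if the multiplier of the criterion has a finite positive limit, and is the argmax law of Bai (1997) if the multiplier diverges. The number of regressors is fixed, and CP name regressions of growing dimension as a problem for future work.

We solve that problem for dimensions up to a fraction of the sample size. With $q$ changing coefficients, the error of the GL and LS estimators is of order
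$$\ell_T=\frac1{v_T^2}+\frac{q}{Tv_T^4}.\tag{1.1}$$
We obtain their joint limit law whenever $\ell_T=o(T)$, which is the whole range in which consistent dating is possible.

Three features have no counterpart in fixed dimension.

1. The multiplier of the criterion is in effect inflated by a factor of order $1+q/(Tv_T^2)$. If $q/(Tv_T^2)\to\infty$, the choice that yields the Bayes-type law in CP makes the GL estimator collapse onto the LS estimator, and equal-tailed quasi-posterior intervals have limiting coverage zero.
2. If $q/T$ does not vanish, the limit process has different slopes on the two sides of a break whenever the adjacent regimes occupy different fractions of the sample. This happens even though regressors and errors are identically distributed throughout.
3. In that case the scale of the limit also depends on the fourth cumulant of the errors.

The first effect can be undone. For one break and $p+q=o(T)$, the right multiplier is the Gaussian one times the James–Stein-type factor $1-1/F_T$, where $F_T$ is the sup-$F$ statistic. These results assume independent homoskedastic errors. A second theorem allows the serial dependence and heterogeneous regimes of CP, with fewer regressors.

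In fixed dimension, the Bayes-type law goes back to Ibragimov and Has'minskii (1981), and its variance was found by Rubin and Song (1995). Jun, Pinkse and Wan (2015) studied the role of the smoothing parameter in cube-root problems, and Shimizu (2023) studied the posterior under a fixed break. In growing dimension, the closest distribution theory concerns a shift in the mean of a large vector; see Horváth, Hušková, Rice and Wang (2017) and Wang and Shao (2023). The latter obtain a symmetric argmax law at the rate corresponding to the second term of (1.1). The insight that noise in many estimated coefficients can drive the limit belongs to that literature.

For regression, Xu, Wang, Zhao and Yu (2024) derive limit laws under sparsity. Cho, Kley and Li (2024) and Cho and Li (2025) give detection guarantees and rates without it. Arpino, Liu, Gontarek and Venkataramanan (2025) and Arpino and Venkataramanan (2026) treat proportional dimension and characterize the errors of their procedures on the scale of $T$. Gupta and Seo (2023) and Li (2026) develop tests. We know of no earlier limit law for the LS or GL date estimator in a non-sparse regression of proportional dimension.

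Section 2 sets out the model, and Section 3 gives the limit theory. Section 4 treats optimality and the choice of the smoothing parameter. Section 5 concludes. The proofs are in the appendix.

## 2 The Model and the Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm. The symbol $|\cdot|$ denotes the maximum norm of a vector or the size of a set. Positive constants $c,C$ do not depend on $T$ and may change between lines.

The model is
$$y_t=w_t'\phi^0+z_t'\delta_i^0+e_t,\qquad T_{i-1}^0<t\le T_i^0,\quad i=1,\dots,m+1,\tag{2.1}$$
with $T_0^0=0$, $T_{m+1}^0=T$ and $m$ fixed. The dimensions $p\ge0$ of $w_t$ and $q\ge1$ of $z_t$ may depend on $T$, as may the coefficients. Let $X$ have rows $x_t'=(w_t',z_t')$. Put $\Delta_j=\delta_{j+1}^0-\delta_j^0$ and $N_i=T_i^0-T_{i-1}^0$. As in CP, the parameter space is a product.

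**Assumption 2.1.** $\Gamma^0=\mathbf B_1\times\dots\times\mathbf B_m$, where the $\mathbf B_j$ are disjoint compact intervals in $(0,1)$ in increasing order. Also $T_j^0/T\to\lambda_j^0$, an interior point of $\mathbf B_j$.

A *partition* is a vector of dates $k=\lfloor T\lambda\rfloor$ with $\lambda\in\Gamma^0$. Let $\mathcal S_i$ be the set of dates that every partition assigns to regime $i$, and let $\epsilon_0=\lim_T\min_i|\mathcal S_i|/T>0$. For one break, $\epsilon_0$ is the usual trimming fraction.

**Assumption 2.2.** The $e_t$ are i.i.d. with a fixed law and are independent of $X$. They have mean zero, variance $\sigma^2>0$, and $\mathbb E|e_t|^r<\infty$ for some $r>4m$.

**Assumption 2.3.** $\mathbb E\,x_tx_t'=I$, and one of the following holds.

(a) $p+q=o(T)$ and $\max_{n\le T}\|\sum_{t\le n}(x_tx_t'-I)\|=o_{\mathbb P}(T)$. For all unit vectors $f$, dates $t$ and intervals $J$, $\mathbb E|f'z_t|^r\le C$ and $\operatorname{Var}\sum_{t\in J}(f'z_t)^2\le C|J|$.

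(b) The entries of $X$ are i.i.d. with a fixed centered sub-Gaussian law, $q/T$ converges, and $\limsup(p+q)/T<\epsilon_0$.

**Assumption 2.4.** $\|\Delta_j\|\asymp v_T$ for all $j$, where $v_T\to0$ and $Tv_T^2/\sqrt q\to\infty$.

The condition $\mathbb E\,x_tx_t'=I$ is a normalization. The LS criterion is unchanged by nonsingular transformations of $z_t$ or $w_t$, and by adding linear functions of $z_t$ to $w_t$. Any constant positive definite second-moment matrix is therefore allowed, with $\|\Delta_j\|^2$ read as $\mathbb E(z_t'\Delta_j)^2$. Case (a) admits an intercept and serially dependent regressors. Case (b) includes independent centered Gaussian rows with arbitrary covariance, and it implies the two moment bounds in (a).

For fixed $q$, Assumption 2.4 asks only that $Tv_T^2\to\infty$, whereas CP require polynomial growth.

## 3 Generalized Laplace Estimation

### 3.1 The Class of Estimators

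Let $S_T(k)$ be the minimized sum of squared residuals under the partition $k$, and let $\widehat T^{\rm LS}$ minimize it. Given a smoothing parameter $\kappa_T\ge0$, possibly data dependent, the quasi-posterior is
$$\Pi_T(d\lambda)\propto\exp\{-\kappa_TS_T(\lfloor T\lambda\rfloor)\}\,\pi(\lambda)\,d\lambda,\qquad\lambda\in\Gamma^0.$$
In the notation of CP, $\kappa_T=\gamma_T/(T\|\delta_T\|^2)$. The GL estimator $\widehat T_j^{\rm GL}$ minimizes
$$x\mapsto\int L\big((x-T\lambda_j)/\ell_j\big)\,\Pi_T(d\lambda),$$
where the scale $\ell_j$ is defined in (3.2). The scale is irrelevant for power and check losses. For other losses it may be replaced by any $\widehat\ell_j$ with $\widehat\ell_j/\ell_j\to1$ in probability.

**Assumption 3.1.** The loss $L:\mathbb R\to[0,\infty)$ is convex, vanishes exactly at zero, and grows at most polynomially. The prior density $\pi$ is bounded, and is continuous and positive at $\lambda^0$.

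### 3.2 Asymptotic Results

Let $c_4=\mathbb Ee_t^4-3\sigma^4$ and
$$\rho_0=1-\frac{p}{T-(m+1)q},\qquad \rho_i=1-\frac q{N_i},\qquad\bar\rho_i=\lim_T\rho_i\qquad(1\le i\le m+1).$$
These factors are bounded away from zero. For the $j$th break define
$$\omega_j^2=4\sigma^2\rho_0\|\Delta_j\|^2+4\sigma^4(1-\rho_j\rho_{j+1})+c_4\,\rho_0^2(\rho_j-\rho_{j+1})^2,\tag{3.1}$$
$$a_j=\frac{\omega_j^2}{2\rho_0\|\Delta_j\|^2},\qquad \ell_j=\frac{\omega_j^2}{4\rho_0^2\|\Delta_j\|^4}.\tag{3.2}$$
Since $c_4\ge-2\sigma^4$ and $(\rho_j-\rho_{j+1})^2\le1-\rho_j\rho_{j+1}$, we have $\omega_j^2\asymp v_T^2+q/T$. Hence $\ell_j\asymp\ell_T$ and $a_j\asymp1+q/(Tv_T^2)$.

Let $W_1,\dots,W_m$ be independent standard two-sided Brownian motions, and put
$$\mathscr V_j(s)=\begin{cases}W_j(s)-\bar\rho_{j+1}|s|/2,&s\le0,\\ W_j(s)-\bar\rho_j\,s/2,&s>0.\end{cases}$$
For $0<\beta<\infty$, let $\Pi_{j,\beta}$ be the probability measure with density proportional to $\exp(\beta\mathscr V_j)$. Let $\Pi_{j,\infty}$ be the point mass at $\arg\max\mathscr V_j$. Define
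$$\xi_j(\beta)=\arg\min_x\int L(x-s)\,\Pi_{j,\beta}(ds).$$
The minimizer is unique, as shown in Lemma A.1.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold, and suppose that $\kappa_Ta_j\to\beta_j\in(0,\infty]$ in probability for each $j$. Then, jointly in $j=1,\dots,m$,*
$$\frac{\widehat T_j^{\rm GL}-T_j^0}{\ell_j}\Rightarrow\xi_j(\beta_j),\qquad\frac{\widehat T_j^{\rm LS}-T_j^0}{\ell_j}\Rightarrow\arg\max_s\mathscr V_j(s).$$
*Jointly with these, the law of $((T\lambda_j-T_j^0)/\ell_j)_{j\le m}$ under $\Pi_T$ converges in distribution, for the weak topology, to $\bigotimes_j\Pi_{j,\beta_j}$.*

The slopes have a simple explanation. An observation wrongly placed in regime $i$ has leverage close to $1-\rho_0\rho_i$. Only the fraction $\rho_0\rho_i$ of its squared misfit is left in the residuals, and this fraction is smaller in a shorter regime.

The next result shows how far the fixed-dimension theory extends.

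**Corollary 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold, and let $\kappa_T\to\kappa\in(0,\infty)$.*

*(i) If $p=o(T)$ and $q=o(Tv_T^2)$, then Theorem 3.1 holds with $\ell_j\sim\sigma^2/\|\Delta_j\|^2$, $\bar\rho_i=1$ and $\beta_j=2\sigma^2\kappa$.*

*(ii) If $q/(Tv_T^2)\to\infty$, then $\widehat T_j^{\rm GL}-\widehat T_j^{\rm LS}=o_{\mathbb P}(\ell_j)$ and $v_T^2|\widehat T_j^{\rm GL}-T_j^0|\to\infty$ in probability. The coverage of an equal-tailed quasi-posterior interval of any fixed level below one tends to zero.*

Part (i) is the conclusion of CP. Their displayed limit omits the constant $\kappa$ and corresponds to $\kappa=1$. For finite $\beta_j$, the coverage of equal-tailed intervals can be read from the following result.

**Corollary 3.2.** *In Theorem 3.1, if $\beta_j<\infty$, then*
$$\Pi_T(T\lambda_j\le T_j^0)\Rightarrow\operatorname{Beta}(\bar\rho_j/\beta_j,\ \bar\rho_{j+1}/\beta_j).$$

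### 3.3 Dependent Errors and Heterogeneous Regimes

The proof of Theorem 3.1 uses Assumption 2.2 to center a quadratic form in the errors and to find its law. With fewer regressors that form is negligible. Serial correlation, lagged dependent variables and regime-specific moments can then be allowed. Let $J_j(s)$ be the set of dates that change regime when the $j$th break is moved from $T_j^0$ to $T_j^0+\lfloor s/v_T^2\rfloor$.

**Assumption 3.2.** $\|\Delta_j\|\le Cv_T$, $v_T\to0$ and $(p+q)^2=o(Tv_T^2)$. In addition:

(i) With probability tending to one, $X'X\le CTI$ and $\sum_{t\in\mathcal S_i}x_tx_t'\ge cTI$ for all $i$.

(ii) For some $r>2$, $\|\sum_{t\in J}f'x_te_t\|_r\le C|J|^{1/2}$ for all unit vectors $f$ and intervals $J$.

(iii) $\max_{h\ge1}h^{-1}\sum_{|t-T_j^0|\le h}\|x_t\|^2=O_{\mathbb P}(p+q)$. With probability tending to one, $\sum_{J_j(s)}(z_t'\Delta_j)^2\ge c|s|$ for all admissible $s$ with $|s|\ge1$.

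(iv) Jointly in $j$ and uniformly on compact sets,
$$\sum_{J_j(s)}(z_t'\Delta_j)^2\Rightarrow\Lambda_j(s),\qquad-2\operatorname{sgn}(s)\sum_{J_j(s)}z_t'\Delta_je_t\Rightarrow\mathscr W_j(s).$$
On each half-line, $\Lambda_j(s)$ is a positive constant times $|s|$. The $\mathscr W_j$ are independent two-sided Brownian motions, with positive variances that may differ between the sides.

**Theorem 3.2.** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $\kappa_T\to\kappa\in(0,\infty]$ in probability. Then the conclusions of Theorem 3.1 hold with $\ell_j=v_T^{-2}$, $\mathscr V_j=\mathscr W_j-\Lambda_j$ and $\beta_j=\kappa$.*

Conditions (i)–(iv) are a high-level form of the mixingale and within-regime stationarity conditions in CP, with the moment bound placed on $x_te_t$ rather than $z_te_t$. For fixed $p$ and $q$, the theorem gives their dual limit without polynomial growth of $Tv_T^2$ or differentiability of the prior.

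## 4 Theoretical Properties of GL Inference

In this section $m=1$. We first record that the signal condition and the rate in Theorem 3.1 cannot be improved. The $\sqrt q$ boundary is familiar from testing (Enikeeva and Harchaoui, 2019), and the mixture argument is standard.

**Proposition 4.1.** *Let Assumptions 2.1–2.3 hold with Gaussian errors, and let $v_T\to0$. There is $c>0$ such that every estimator $\widetilde T$ satisfies*
$$\liminf_{T\to\infty}\ \sup\ \mathbb P\big(|\widetilde T-T_1|\ge c\min(\ell_T,T)\big)\ge1/4.$$
*The supremum is over models whose break date $T_1$ and shift $\Delta$ satisfy $T_1/T\in\mathbf B_1$ and $v_T/2\le\|\Delta\|\le2v_T$.*

We now choose $\kappa_T$ from the data. Let $S_T^*$ be the sum of squared residuals with no break. Put
$$\widehat\sigma^2=\frac{S_T(\widehat T^{\rm LS})}{T-p-2q},\qquad F_T=\frac{S_T^*-S_T(\widehat T^{\rm LS})}{q\,\widehat\sigma^2},$$
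$$\widehat\kappa=\frac1{2\widehat\sigma^2}\Big(1-\frac1{F_T}\Big)_+,\qquad\widehat\ell_1=\frac{\widehat T^{\rm LS}(T-\widehat T^{\rm LS})}{Tq}\,\frac{F_T}{(F_T-1)^2}.\tag{4.1}$$
Write $\Pi^*$ and $\xi^*$ for $\Pi_{1,1}$ and $\xi_1(1)$ when $\bar\rho_1=\bar\rho_2=1$. Let $\Theta_T(K)$ be the set of models with
$$|T_1-T_1^0|\le K\ell_1,\qquad\big|\|\Delta\|/\|\Delta_1\|-1\big|\le(Tv_T^2)^{-1/4}.$$
The direction of $\Delta$ and the other coefficients are unrestricted.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, 2.3(a), 2.4 and 3.1 hold.*

*(i) $\widehat\kappa a_1\to1$ and $\widehat\ell_1/\ell_1\to1$ in probability. The GL estimator based on (4.1) satisfies $(\widehat T_1^{\rm GL}-T_1^0)/\widehat\ell_1\Rightarrow\xi^*$, and equal-tailed quasi-posterior intervals have asymptotically exact coverage.*

*(ii) If the errors are Gaussian, every estimator $\widetilde T$ satisfies*
$$\lim_{R\to\infty}\lim_{K\to\infty}\liminf_{T\to\infty}\sup_{\Theta_T(K)}\mathbb E\Big[L\Big(\frac{\widetilde T-T_1}{\ell_1}\Big)\wedge R\Big]\ge\mathbb E\,L(\xi^*).$$
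*The estimator in (i) attains equality.*

Under squared loss, $\mathbb E\xi^{*2}=16\zeta(3)\approx19.2$, while the LS limit has variance $26$ (Rubin and Song, 1995). The choice (4.1) keeps this gain all the way down to the consistency boundary. By Corollary 3.1(ii), any fixed $\kappa$ loses it when $q/(Tv_T^2)\to\infty$.

## 5 Conclusions

The dual limit law of GL estimators extends to regressions of proportional dimension, with a different scale, different slopes and a different effective smoothing parameter. Two questions remain. We have established exact efficiency only for one break with $p+q=o(T)$; in proportional dimension we show only that the rate is optimal. With dependent or heteroskedastic errors we require $(p+q)^2=o(Tv_T^2)$, and we do not claim that this condition is sharp.

## A Mathematical Appendix

### A.1 Additional Notation

Write $v=v_T$, $\eta=v^2+q/T$, $\ell=\ell_T=\eta/v^4$ and $a=\ell v^2$. Under Assumption 2.4,
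$$\ell\to\infty,\qquad\ell=o(T),\qquad a\ge1,\qquad a^2=\ell\eta,\qquad\sqrt q/T=o(\eta).\tag{A.1}$$

Let $k^0$ be the true partition, and let $k(t)$ be the regime to which a partition $k$ assigns date $t$. For two partitions $k$ and $n$, let $J_j$ be the set of the $|k_j-n_j|$ dates between $k_j$ and $n_j$. Then $J=\bigcup_jJ_j$ is the set on which the two assignments differ.

Put $d=p+(m+1)q$. Split $I_d=[Q_0,Q_1,\dots,Q_{m+1}]$ into column blocks of widths $p,q,\dots,q$, and let $P_i=[Q_0,Q_i]$. The design matrix $\bar X_k$ has rows $(P_{k(t)}x_t)'$, and $M_k$ projects onto the orthogonal complement of its columns. With $\theta^0$ the stacked true coefficients, let $u_k=(\bar X_{k^0}-\bar X_k)\theta^0$. Its entries are $\operatorname{sgn}(k_j-T_j^0)z_t'\Delta_j$ between $k_j$ and $T_j^0$, and zero elsewhere. Since $S_T(k)=\|M_k(u_k+e)\|^2$,
$$D(k):=S_T(k^0)-S_T(k)=-\|M_ku_k\|^2+\nu(k),\qquad\nu(k)=-2e'M_ku_k+e'(M_{k^0}-M_k)e.\tag{A.2}$$

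### A.2 Preliminary Lemmas

We use the following known facts.

**(F1)** (Whittle, 1960.) If $\varepsilon$ has independent centered entries and $b\ge2$, then
$$\|f'\varepsilon\|_b\le C\|f\|\max_t\|\varepsilon_t\|_b,\qquad\|\varepsilon'B\varepsilon-\mathbb E\varepsilon'B\varepsilon\|_b\le C\|B\|_F\max_t\|\varepsilon_t\|_{2b}^2.$$

**(F2)** (Kolmogorov's criterion; Revuz and Yor, 1999, Theorem I.2.1.) Let $V$ be a continuous process on $[-1,1]^m$ with $\|V(s)-V(\tilde s)\|_b\le H|s-\tilde s|^\gamma$, where $b\gamma>m$. Its Hölder seminorm of any order below $\gamma-m/b$ has $L^b$ norm at most $CH$. We apply this on lattice boxes, after multilinear interpolation and extension by the nearest-point map.

**(F3)** (Rudelson and Vershynin, 2009, Theorem 1.1; Vershynin, 2018, Theorem 4.4.5.) An $N\times n$ matrix with entries as in Assumption 2.3(b) has squared norm $O_{\mathbb P}(N+n)$. If $n\le(1-\epsilon)N$, its singular values lie in $[c\sqrt N,C\sqrt N]$ with probability at least $1-Ce^{-cN}$.

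**(F4)** (Hanson–Wright inequality; Vershynin, 2018, Theorem 6.2.1.) If $\varepsilon$ has independent centered entries with bounded sub-Gaussian norms, then
$$\mathbb P(|\varepsilon'B\varepsilon-\mathbb E\varepsilon'B\varepsilon|>x)\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|)\}.$$

**(F5)** (Macaev's theorem; Gohberg and Krein, 1970, Chapter III.) The strictly lower triangular part $B_-$ of a matrix $B$ satisfies $\|B_-'B_-\|_F\le C\|B'B\|_F$, with $C$ universal.

**(F6)** Orthogonal projections $P,\tilde P$ of equal rank satisfy $\|P-\tilde P\|_F^2=2\|(I-\tilde P)P\|_F^2$ and $\|P-\tilde P\|=\|(I-\tilde P)P\|\le1$.

By Assumption 2.3(a), or by (F3) in case (b), with probability tending to one
$$X'X\le CTI,\qquad\sum_{t\in\mathcal S_i}x_tx_t'\ge cTI\quad\text{for all }i.\tag{A.3}$$
On this event $\|\bar X_k\|^2\le CT$, and the rows of $\bar X_k$ in $\bigcup_i\mathcal S_i$ have Gram matrix at least $cTI_d$. Write $M_ku_k=u_k-\bar X_k\theta$. Since $u_k$ vanishes on those rows, $cT\|\theta\|^2\le\|M_ku_k\|^2$. Combining this with $\|u_k\|\le\|M_ku_k\|+\|\bar X_k\|\|\theta\|$ gives
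$$\|M_ku_k\|^2\ge c\|u_k\|^2\quad\text{for all }k.\tag{A.4}$$

The first lemma passes from the criterion to the estimators, following the scheme of Ibragimov and Has'minskii (1981).

**Lemma A.1.** *Let $U_T$ be random step functions on boxes that exhaust $\mathbb R^m$. Let $U(s)=\sum_jU_j(s_j)$, where the $U_j$ are independent two-sided Brownian motions with negative drift on each side. Suppose that*

*(i) $U_T\Rightarrow U$ uniformly on compact sets;*

*(ii) for some $c>0$ and $K_T=O_{\mathbb P}(1)$, $U_T(s)\le-c|s|$ whenever $|s|>K_T$.*

*Let $\beta_T\to\beta\in(0,\infty]$ in probability. Let $\pi_T\ge0$ be uniformly bounded and converge to a positive constant uniformly on compact sets. Then the probability measure proportional to $e^{\beta_TU_T}\pi_T\,ds$, its coordinatewise risk minimizers for $L$, and the maximum and maximizer of $U_T$ converge jointly to the corresponding objects for $U$.*

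*Proof.* Pass to a subsequence on which $(U_T,K_T,\beta_T)$ converges in law. By almost sure representation, assume that it converges almost surely. The process $U$ has a unique maximizer $s^*$. Given $\epsilon>0$, conditions (i) and (ii) provide $\gamma>0$ such that, for large $T$,
$$U_T(s)\le U(s^*)-2\gamma-\gamma|s|\qquad\text{when }|s-s^*|>\epsilon,$$
while $U_T\ge U(s^*)-\gamma$ on a fixed ball around $s^*$. Thus the maximizer and the maximum converge.

If $\beta=\infty$, the same two bounds show that the measures converge to the point mass at $s^*$, with all moments. If $\beta<\infty$, convergence with all moments follows by dominated convergence.

The risk functions therefore converge pointwise, even if the argument of $L$ is rescaled by a factor tending to one. They are convex, so their minimizers converge provided that the limit has a unique minimizer. For $\beta=\infty$ this holds because $L$ vanishes only at zero. For $\beta<\infty$ the limit is coercive, and it is strictly convex as the convolution of a non-affine convex function with an everywhere positive density. ∎

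The second lemma is a version of the standard central limit theorem for quadratic forms.

**Lemma A.2.** *Let Assumption 2.2 hold. Let vectors $f$ and symmetric matrices $B$ be nonrandom, with $\|f\|+\|B\|_F=O(1)$ and $\max_t|f_t|+\|B\|\to0$. If the variance of $f'e+e'Be-\sigma^2\operatorname{tr}B$ tends to $\varsigma^2$, then this variable converges in law to $N(0,\varsigma^2)$.*

*Proof.* The variable is the sum of the martingale differences
$$m_t=f_te_t+B_{tt}(e_t^2-\sigma^2)+2e_t(B_-e)_t.$$
By (F1), $\|m_t\|_{r/2}^2\le C(f_t^2+\sum_sB_{st}^2)$. These bounds have a bounded sum and a vanishing maximum. Since $r>4$, Lyapunov's condition holds.

Up to a constant, the sum of the conditional variances is
$$4\sigma^2\|B_-e\|^2+4\sum_t(\sigma^2f_t+B_{tt}\mathbb Ee_1^3)(B_-e)_t.$$
Its variance is at most $C(\|B_-'B_-\|_F^2+\|B_-\|^2)$. This tends to zero, because (F5) gives $\|B_-\|^2\le\|B_-'B_-\|_F\le C\|B\|\|B\|_F$. The martingale central limit theorem applies. ∎

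Assumptions 2.1–2.4 are in force for the rest of this subsection.

**Lemma A.3.** *For each $K$, the process $\nu(k)/a$, indexed by $(k-k^0)/\ell\in[-K,K]^m$, is asymptotically equicontinuous. For some $c>0$,*
$$\lim_{K\to\infty}\limsup_T\ \mathbb P\big(D(k)>-cv^2|k-k^0|\text{ for some }k\text{ with }|k-k^0|>K\ell\big)=0.$$

*Proof.* Let $\mathcal G$ be the event that (A.3) holds and that, for every $j$ and admissible $h\ge\ell$, the sum of $(z_t'\Delta_j)^2$ over the $h$ dates on either side of $T_j^0$ lies in $[cv^2h,Cv^2h]$. Chebyshev's inequality at $h=2^i\lceil\ell\rceil$ gives failure probabilities that sum to $O(1/\ell)$. Monotonicity handles intermediate $h$. Hence $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$ all the $M_k$ have the same rank, so $e'(M_k-M_n)e$ is centered given $X$. Since $M_n\bar X_k=M_n(\bar X_k-\bar X_n)$, (F6) gives
$$\|M_k-M_n\|_F^2\le\frac CT\|\bar X_k-\bar X_n\|_F^2\le\frac CT\sum_{t\in J}\|z_t\|^2.$$
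Also $\|M_k-M_n\|\le\min(1,\|M_k-M_n\|_F)\le\|M_k-M_n\|_F^{1/2}$, so
$$\|M_ku_k-M_nu_n\|\le\|u_k-u_n\|+\|M_k-M_n\|_F^{1/2}\|u_n\|.$$
Let $h\ge\ell$, let $k$ and $n$ lie within $h$ of $k^0$, and put $x=|k-n|/h$. Apply (F1) given $X$, and then Minkowski's inequality:
$$\|\mathbf 1_{\mathcal G}\,e'(M_k-M_n)e\|_{r/2}\le C(hq/T)^{1/2}x^{1/2},$$
$$\|\mathbf 1_{\mathcal G}\,e'(M_ku_k-M_nu_n)\|_r\le C(hv^2)^{1/2}\{1+(hq/T)^{1/4}\}x^{1/4}.$$
Because $(h\eta)^{1/2}=hv^2(\ell/h)^{1/2}$, both prefactors are at most $Chv^2(\ell/h)^{1/4}$. In both bounds the moment order times the exponent of $x$ is $r/4>m$. So (F2) gives the equicontinuity, and also
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{|k-k^0|\le h}|\nu(k)|\Big]\le Chv^2(\ell/h)^{1/4}.$$
By (A.4), choose $c$ so that $\|M_ku_k\|^2\ge2cv^2|k-k^0|$ on $\mathcal G$ whenever $|k-k^0|\ge\ell$. On the shell $2^i\ell<|k-k^0|\le2^{i+1}\ell$, the event in the lemma then requires $\nu(k)>cv^22^i\ell$. On $\mathcal G$ this has probability at most $C2^{-i/4}$. Summing over the shells with $2^{i+1}\ge K$ completes the proof. ∎

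We turn to the local analysis. Fix $K$. Let $\mathcal E$ be the set of dates within $K\ell$ of a true break, and let $\mathcal C$ be its complement. Call a partition *local* if it assigns the dates in $\mathcal C$ as $k^0$ does. Put $\bar x_t=P_{k^0(t)}x_t$ and $A=\sum_{t\in\mathcal C}\bar x_t\bar x_t'$. On (A.3), $A\ge cTI$ for large $T$.

Let $Y_k$ consist of the rows of $\bar X_k$ in $\mathcal E$. For nonrandom local partitions $k,n$ define
$$\Omega_k=Y_kA^{-1}Y_k',\qquad\Phi=(Y_k-Y_n)A^{-1}(Y_k-Y_n)',\qquad\Psi=Y_nA^{-1}(Y_k-Y_n)'.$$
Finally let $b_i=(1-\rho_i)/(\rho_0\rho_i)$, which is of order $q/T$.

**Lemma A.4.**

*(i) $(I+\Omega_k)^{-1}=\operatorname{diag}(\rho_0\rho_{k(t)})+o_{\mathbb P}(1)$ in spectral norm, uniformly in local $k$.*

*(ii) $\sum_{t\in J_j}\Phi_{tt}=|J_j|(b_j+b_{j+1})+o_{\mathbb P}(a^2)$.*

*(iii) $\|\Psi+\operatorname{diag}(b_{n(t)}\mathbf 1\{t\in J\})\|_F=o_{\mathbb P}(a)$.*

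*(iv) $\max_{t\in\mathcal C}\|Y_kA^{-1}\bar x_t\|=o_{\mathbb P}(1)$.*

*(v) If $q=o(T)$, then $\|\Phi\|=o_{\mathbb P}(1)$.*

*Proof under Assumption 2.3(a).* All the $\rho_i$ tend to one. In spectral norm,
$$A=\operatorname{diag}(TI_p,N_1I_q,\dots,N_{m+1}I_q)+o_{\mathbb P}(T),\qquad\max_k\|Y_k\|^2=o_{\mathbb P}(T).$$
This gives (i) and (v). It gives (iv) too, since $\bar x_t'A^{-1}\bar x_t\le1$ for $t\in\mathcal C$.

Uniformly in $t\in J_j$, $\Phi_{tt}=(1+o_{\mathbb P}(1))(N_j^{-1}+N_{j+1}^{-1})\|z_t\|^2$. The sum $\sum_{J_j}\|z_t\|^2$ has mean $q|J_j|$ and variance at most $Cq^2\ell$, which proves (ii). For (iii), note that $\|\Psi\|_F^2\le\|\Omega_n\|\operatorname{tr}\Phi=o_{\mathbb P}(a^2)$ and $\ell b_i^2=o(a^2)$.

*Proof under Assumption 2.3(b).* Let $\alpha_0=\operatorname{tr}(Q_0'A^{-1}Q_0)$. For $i,\iota\ge1$, let $\alpha_{i\iota}=\operatorname{tr}(Q_i'A^{-1}Q_\iota)$ and $g_i=1+\alpha_0+\alpha_{ii}$. We evaluate these by the leave-one-out method of random matrix theory (Bai and Silverstein, 2010).

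With $A_t=A-\bar x_t\bar x_t'$, the Sherman–Morrison formula gives, for any matrix $H$,
$$\operatorname{tr}H=\sum_{t\in\mathcal C}\frac{\bar x_t'HA_t^{-1}\bar x_t}{1+\bar x_t'A_t^{-1}\bar x_t}.$$
By (F3), the events $\{A_t\ge cTI\}$ hold simultaneously with probability tending to one. Each is independent of the corresponding $x_t$. On it, $A_t^{-1}-A^{-1}$ has rank at most one and norm $O(1/T)$.

Condition on the other observations and apply (F1), for $t$ in regime $i$.

- The denominator is at least one, and has mean $g_i+O(1/T)$ and variance $O(1/T)$.
- For $H=Q_iQ_\iota'$, the numerator has mean $\alpha_{i\iota}+O(1/T)$ and variance $O(q/T^2)$. It vanishes in the other regimes. Also $\alpha_{i\iota}=O(q/T)$.
- For $H=Q_0Q_0'$, the numerator has mean $\alpha_0+O(1/T)$ and variance $O(1/T)$.

Regime $i$ has $N_i(1+o(1))$ dates in $\mathcal C$. Summing the errors in $L^1$,
$$q\mathbf 1\{i=\iota\}=\frac{N_i\alpha_{i\iota}}{g_i}+O_{\mathbb P}(\sqrt q)+o_{\mathbb P}(q),\qquad p=\alpha_0\sum_i\frac{N_i}{g_i}+o_{\mathbb P}(T).$$
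The first equation gives $1+\alpha_0=g_i\rho_i+o_{\mathbb P}(1)$. Since $\sum_iN_i\rho_i=T-(m+1)q$, the second gives $1+\alpha_0=1/\rho_0+o_{\mathbb P}(1)$. Using $\sqrt q/T=o(\eta)$, we conclude that
$$g_i=\frac1{\rho_0\rho_i}+o_{\mathbb P}(1),\qquad\alpha_{i\iota}=b_i\mathbf 1\{i=\iota\}+o_{\mathbb P}(\eta).\tag{A.5}$$

Now condition on the regressors in $\mathcal C$, on the event $A\ge cTI$.

For (i), let $f$ be a unit vector. Distinct coordinates of $Y_k'f$ involve disjoint entries of $X$, so they are independent, centered and uniformly sub-Gaussian. The mean of $f'\Omega_kf$ is $\sum_tf_t^2(g_{k(t)}-1)$. Since $\|A^{-1}\|$ and $\|A^{-1}\|_F^2$ are $O(1/T)$, (F4) bounds the probability of a deviation $\epsilon\le1$ by $2e^{-c\epsilon^2T}$. Take a union bound over a $1/4$-net of the sphere, of size at most $9^{|\mathcal E|}=e^{o(T)}$, and over at most $T^m$ partitions. Then (i) follows from (A.5).

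For (ii), let $t\in J_j$. Then $\Phi_{tt}$ has mean $\alpha_{jj}+\alpha_{j+1,j+1}-2\alpha_{j,j+1}$ and variance $O(q/T^2)$. Apply (A.5) and (A.1).

For (iii), note that $\Psi_{st}=x_s'P_{n(s)}'A^{-1}(Q_{k(t)}-Q_{n(t)})z_t$ has variance $O(q/T^2)$. Its mean is zero unless $s=t\in J$, in which case it is $\alpha_{n(t)k(t)}-\alpha_{n(t)n(t)}$. The squared norm in (iii) is therefore $O_{\mathbb P}(\ell^2q/T^2)+o_{\mathbb P}(\ell\eta^2)=o_{\mathbb P}(a^2)$.

For (iv), the vector $f=A^{-1}\bar x_t$ has $\|f\|^2\le C/T$. The entries of $Y_kf$ are independent and sub-Gaussian with norm at most $C\|f\|$. Hence $\mathbb P(\|Y_kf\|^2>\epsilon)\le2^{|\mathcal E|}e^{-c\epsilon T}$, and a union bound over $t$ applies.

Finally, (F3) gives $\|Y_k-Y_n\|^2=O_{\mathbb P}(\ell+q)$, which proves (v). ∎

**Lemma A.5.** *Uniformly in local $k$,*
$$\|M_ku_k\|^2=\sum_t\rho_0\rho_{k(t)}u_{k,t}^2+o_{\mathbb P}(a).\tag{A.6}$$
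*For nonrandom local $k,n$, both $\|M_k-M_n\|$ and $\max_t|(M_ku_k)_t|$ are $o_{\mathbb P}(a)$, $\|M_k-M_n\|_F=O_{\mathbb P}(a)$, and*
$$\operatorname{Var}\{\nu(k)-\nu(n)\mid X\}=\sum_j|k_j-n_j|\,\omega_j^2+o_{\mathbb P}(a^2).\tag{A.7}$$

*Proof.* Let $G_k$ be the $T\times|\mathcal E|$ matrix whose rows in $\mathcal E$ form the identity and whose row $t\in\mathcal C$ is $-(Y_kA^{-1}\bar x_t)'$. Its columns are orthogonal to those of $\bar X_k$, and to the residual space of the regression on $\mathcal C$ alone. Let $M_{\mathcal C}$ project onto the latter space. Since $G_k'G_k=I+\Omega_k$, counting dimensions gives
$$M_k=M_{\mathcal C}+\widetilde M_k,\qquad\widetilde M_k=G_k(I+\Omega_k)^{-1}G_k'.$$

The vector $u_k$ is supported on $\mathcal E$, and we identify it with its restriction. Thus $M_ku_k=G_k(I+\Omega_k)^{-1}u_k$. As $\max_k\|u_k\|^2=O_{\mathbb P}(a)$, Lemma A.4(i) yields (A.6). Parts (i) and (iv) of that lemma bound the largest entry of $M_ku_k$ by
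$$\max_t|u_{k,t}|+o_{\mathbb P}(\|u_k\|)=O_{\mathbb P}(v\ell^{1/r})+o_{\mathbb P}(a)=o_{\mathbb P}(a).$$

Put $B=M_k-M_n=\widetilde M_k-\widetilde M_n$ and $f=M_ku_k-M_nu_n$. The variance in (A.7) is
$$4\sigma^2\|f\|^2+2\sigma^4\|B\|_F^2+c_4\sum_tB_{tt}^2+4\mathbb Ee_1^3\sum_tf_tB_{tt}.\tag{A.8}$$
We have $(G_k-G_n)'(G_k-G_n)=\Phi$ and $G_n'(G_k-G_n)=\Psi$. By (F6), $\|B\|^2\le\min(1,\|\Phi\|)$ and
$$\|B\|_F^2=2\operatorname{tr}\big[(I+\Omega_k)^{-1}\{\Phi-\Psi'(I+\Omega_n)^{-1}\Psi\}\big].$$
Both $\operatorname{tr}\Phi$ and $\|\Psi\|_F^2$ are $O_{\mathbb P}(a^2)$. We may therefore insert Lemma A.4(i)–(iii) at a cost of $o_{\mathbb P}(a^2)$. A date $t\in J$ with $k(t)=i$ and $n(t)=\iota$ contributes
$$2\rho_0\rho_i\,(b_i+b_\iota-\rho_0\rho_\iota b_\iota^2)=2\{(1-\rho_i)+\rho_i(1-\rho_\iota)\}=2(1-\rho_i\rho_\iota).$$
Hence
$$\|B\|_F^2=2\sum_j|J_j|(1-\rho_j\rho_{j+1})+o_{\mathbb P}(a^2).\tag{A.9}$$

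Next consider the diagonal of $B$. Let $\mathbf 1_t$ be the $t$th coordinate vector. Then
$$|B_{tt}|\le\|B\mathbf 1_t\|\,(\|\widetilde M_k\mathbf 1_t\|+\|\widetilde M_n\mathbf 1_t\|).$$
For $t\in\mathcal C$ we have $\|\widetilde M_k\mathbf 1_t\|\le\|Y_kA^{-1}\bar x_t\|$. Lemma A.4(iv) therefore gives $\sum_{\mathcal C}B_{tt}^2=o_{\mathbb P}(a^2)$. The block of $B$ indexed by $\mathcal E$ is $(I+\Omega_k)^{-1}-(I+\Omega_n)^{-1}$. We distinguish two cases.

*Case 1: $\lim q/T>0$.* Here $a^2\asymp\ell$, so $\|B\|\le1=o(a)$ and $\|f\|^2=O_{\mathbb P}(a)=o_{\mathbb P}(a^2)$. By Lemma A.4(i),
$$\sum_tB_{tt}^2=\sum_j|J_j|\rho_0^2(\rho_j-\rho_{j+1})^2+o_{\mathbb P}(a^2).$$
The first term of (3.1) is $o(\eta)$.

*Case 2: $q=o(T)$.* Here $\|B\|=o_{\mathbb P}(1)$. By Lemma A.4(ii), (iii) and (v),
$$\Big(\sum_{\mathcal E}B_{tt}^2\Big)^{1/2}\le\|\Omega_k-\Omega_n\|_F=\|\Psi+\Psi'+\Phi\|_F=o_{\mathbb P}(a).$$
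Writing $f=M_k(u_k-u_n)+Bu_n$ and using Lemma A.4(i) and Chebyshev's inequality,
$$\|f\|^2=\rho_0\sum_j|J_j|\,\|\Delta_j\|^2+o_{\mathbb P}(a^2).$$
The third term of (3.1) is $o(\eta)$.

In both cases the last term of (A.8) is $o_{\mathbb P}(a^2)$ by the Cauchy–Schwarz inequality. Together with (A.9), this proves (A.7). ∎

### A.3 Proofs of Results in Section 3

**Proof of Theorem 3.1.** Work along a subsequence on which $a_j/a\to\bar a_j\in(0,\infty)$. Let $k_s$ have coordinates $T_j^0+\lfloor\ell_js_j\rfloor$, and put $U_T(s)=D(k_s)/a$.

Dates misassigned near the $j$th break are placed in regime $j$ if $s_j>0$, and in regime $j+1$ if $s_j<0$. By Chebyshev's inequality and monotonicity, the sum of $(z_t'\Delta_j)^2$ over them is $\ell_j|s_j|\|\Delta_j\|^2+o_{\mathbb P}(a)$, uniformly on compact sets. Since $\rho_0\ell_j\|\Delta_j\|^2=a_j/2$, (A.6) shows that $-\|M_{k_s}u_{k_s}\|^2/a$ converges to the drift of $\sum_j\bar a_j\mathscr V_j(s_j)$.

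Since $\nu(k^0)=0$ and $\ell_j\omega_j^2=a_j^2$, (A.7) and polarization show that the conditional covariances of $\nu(k_s)/a$ converge to those of $\sum_j\bar a_jW_j(s_j)$. Given $X$, every finite linear combination of these variables has the form in Lemma A.2. By Lemma A.5, the hypotheses hold in probability, hence almost surely along further subsequences. The finite-dimensional distributions therefore converge.

Lemma A.3 supplies tightness and the tail bound. Thus Lemma A.1 applies with $U=\sum_j\bar a_j\mathscr V_j$ and $\beta_T=\kappa_Ta$. The limit $\beta$ satisfies $\beta\bar a_j=\beta_j$. The limiting measure is $\bigotimes_j\Pi_{j,\beta_j}$, whatever the subsequence. ∎

**Proof of Corollary 3.1.** In case (i), $\omega_j^2\sim4\sigma^2\|\Delta_j\|^2$ and $a_j\to2\sigma^2$. In case (ii), $a_j\to\infty$ and $v^2\ell_j\to\infty$, so $\beta_j=\infty$. Both estimators and the quasi-posterior then concentrate at $\arg\max\mathscr V_j$, which is almost surely nonzero. ∎

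**Proof of Corollary 3.2.** By Dufresne (1990), $\int_0^\infty e^{\beta W(s)-\beta\rho s/2}ds$ has the law of $2/(\beta^2\mathsf G)$, where $\mathsf G$ is a standard Gamma variable with shape $\rho/\beta$. The limiting mass of the negative half-line is therefore $\mathsf G_+/(\mathsf G_++\mathsf G_-)$. Here $\mathsf G_+$ and $\mathsf G_-$ are independent, with shapes $\bar\rho_j/\beta_j$ and $\bar\rho_{j+1}/\beta_j$. ∎

**Proof of Theorem 3.2.** Assumption 3.2(i) is (A.3), so (A.4) holds. Put $h_k=\max(1,v^2|k-k^0|)$, $f_k=\bar X_k'e$ and $\Sigma_k=\bar X_k'\bar X_k$.

By Assumption 3.2(ii) and (F2) in one dimension, the maximal partial sum of $f'x_te_t$ over $h$ dates has second moment at most $Ch$ for unit $f$. Sum over coordinates and apply Markov's inequality on dyadic ranges of $h_k$. Uniformly in $k$, this gives
$$u_k'e=O_{\mathbb P}(h_k^{3/4}),\qquad\|f_k-f_{k^0}\|=O_{\mathbb P}(\sqrt d\,h_k^{3/4}/v),\qquad\|f_k\|=O_{\mathbb P}(\sqrt{dT}).$$
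By Assumption 3.2(iii), the sum of $\|x_t\|^2$ over misassigned dates is $O_{\mathbb P}(dh_k/v^2)$. The same bound holds for $\|\Sigma_k-\Sigma_{k^0}\|$. Hence, uniformly in $k$,
$$e'(M_{k^0}-M_k)e=f_k'\Sigma_k^{-1}f_k-f_{k^0}'\Sigma_{k^0}^{-1}f_{k^0}=O_{\mathbb P}\Big(\frac{d\,h_k^{3/4}}{\sqrt{Tv^2}}+\frac{d^2h_k}{Tv^2}\Big)=o_{\mathbb P}(h_k).$$
Likewise $\|(I-M_k)u_k\|^2=\|u_k\|^2O_{\mathbb P}(dh_k/(Tv^2))$ and $\|(I-M_k)e\|^2=O_{\mathbb P}(d)$. It follows that
$$D(k)=-\|M_ku_k\|^2-2u_k'e+o_{\mathbb P}(\|u_k\|^2+h_k).$$
For bounded $h_k$ this equals $-\|u_k\|^2-2u_k'e+o_{\mathbb P}(1)$, which converges by Assumption 3.2(iv). For large $h_k$, (A.4) and $\|u_k\|^2\ge ch_k$ give condition (ii) of Lemma A.1. Apply that lemma with $U_T(s)=D(k^0+\lfloor s/v^2\rfloor)$ and $\beta_T=\kappa_T$. ∎

### A.4 Proofs of Results in Section 4

In both lower bounds we rescale so that $\sigma=1$, and use the submodel $\phi=0$, $\delta_1=-(N_2/T)\Delta$. With break date $k$ it reads $y=V_k\Delta+e$, where $V_k$ has rows $(\mathbf 1\{t>k\}-N_2/T)z_t'$. We either fix $\Delta$, or draw it from $N(0,\tau I_q)$ with $\tau=v^2/q$. In the second case, given $X$, the vector $y$ is $N(0,\Sigma_k)$, where now $\Sigma_k=I+\tau V_kV_k'$.

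**Proof of Proposition 4.1.** Take two admissible dates $k,n$ at distance $h=\lceil2c\min(\ell,T)\rceil$, with $c$ small. Choose $q_0$ so that for $q>q_0$ the Gaussian prior gives probability at least $0.99$ to $v/2\le\|\Delta\|\le2v$.

If $q\le\max(q_0,Tv^2)$, fix $\Delta$ of norm $v$. The Kullback–Leibler divergence between the two models is $v^2h/2\le Cc$.

Otherwise use the prior. Since $\Sigma_k,\Sigma_n\ge I$, the divergence given $X$ is at most
$$\tfrac12\|\Sigma_k-\Sigma_n\|_F^2\le2\tau^2\|X\|^2\|V_k-V_n\|_F^2.$$
On (A.3) this has expectation at most $Cv^4Th/q\le Cc$.

For small $c$, Pinsker's inequality makes the total variation distance at most $0.1+o(1)$ in either case. Le Cam's two-point bound gives the claim. ∎

**Proof of Theorem 4.1(i).** Let $\chi=\|\Delta_1\|^2N_1N_2/(\sigma^2T)$. From (3.1)–(3.2),
$$a_1\sim2\sigma^2\Big(1+\frac q\chi\Big),\qquad\ell_1\sim\frac{N_1N_2}{T\chi}\Big(1+\frac q\chi\Big).\tag{A.10}$$
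Let $\mu_t=z_t'\Delta_1\mathbf 1\{t>T_1^0\}$, and let $M_X$ be the residual projection for $X$. Then
$$S_T^*-S_T(k^0)=\|M_X\mu\|^2+2e'M_X\mu+e'(M_X-M_{k^0})e.$$
By Assumption 2.3(a), the first term is $\|\Delta_1\|^2(N_2-N_2^2/T)+o_{\mathbb P}(\chi)=\sigma^2\chi+o_{\mathbb P}(\chi)$. The second is $O_{\mathbb P}(\sqrt\chi)$. The third involves a projection of rank $q$, so it equals $q\sigma^2+O_{\mathbb P}(\sqrt q)$.

The proof of Theorem 3.1 gives $S_T(k^0)-S_T(\widehat T^{\rm LS})=O_{\mathbb P}(a)$. With (F1), this yields $q(\widehat\sigma^2-\sigma^2)=O_{\mathbb P}(\sqrt q+a)$. Both $\sqrt q$ and $a$ are $o(\chi)$. Hence
$$F_T-1=(\chi/q)(1+o_{\mathbb P}(1)).$$
The claims now follow from (A.10), Theorem 3.1, and Corollary 3.2, whose limit is uniform here. ∎

**Proof of Theorem 4.1(ii).** Part (i) applies along every sequence of models in $\Theta_T(K)$, with asymptotically equal scales. This shows that the GL estimator attains the bound.

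For the lower bound take $v=\|\Delta_1\|$. Pass to a subsequence on which $g=\chi/q$ converges in $[0,\infty]$. By (A.10), $\ell_1\sim v^{-2}(1+1/g)$.

*Step 1: likelihood ratios.* Let the true date be $n=T_1^0+O(\ell)$. We claim that the likelihood ratios of the dates $n+s\ell_1+O(1)$ against $n$ converge, in finite-dimensional distributions, to $\mathcal Z(s)=e^{W(s)-|s|/2}$.

If $g\to\infty$, fix $\Delta=\Delta_1$. The log ratio is $f'e-\|f\|^2/2$ with $f=(V_k-V_n)\Delta_1$, and $\|f\|^2\to|s|$ in probability. The claim follows because the errors are independent Gaussian variables.

If $g$ is bounded, use the Gaussian prior. Then $q\ge cTv^2$, so the prior satisfies the norm restriction in $\Theta_T(K)$ with probability tending to one. Write $V=V_n$, $\Sigma=\Sigma_n$ and $B_k=\Sigma^{-1/2}(\Sigma_k-\Sigma)\Sigma^{-1/2}$. We have
$$\tau V'V=g(I+o_{\mathbb P}(1)),\qquad\tau T=O(1),\qquad\tau^2Tq\ell=O(1).$$
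For dates $k,\tilde k$ within $O(\ell)$ of $n$, Assumption 2.3(a) shows that $H=V_k-V_{\tilde k}$ satisfies
$$\|H\|^2=o_{\mathbb P}(T),\qquad\|H\|_F^2=q|k-\tilde k|+o_{\mathbb P}(q\ell),\qquad\|V'H\|_F^2=o_{\mathbb P}(Tq\ell).$$
The last bound holds because $V'H$ involves only the rows of $V$ between $k$ and $\tilde k$. Consequently $\|B_k\|=o_{\mathbb P}(1)$ and, in Frobenius norm,
$$B_k-B_{\tilde k}=\tau\Sigma^{-1/2}(HV'+VH')\Sigma^{-1/2}+o_{\mathbb P}(1).$$
Now use $\Sigma^{-1}=I-\tau V(I+\tau V'V)^{-1}V'$. The terms containing $V'H$ are negligible, so
$$\tfrac12\|B_k-B_{\tilde k}\|_F^2=\frac{\tau g}{1+g}\|H\|_F^2+o_{\mathbb P}(1)=\frac{|k-\tilde k|}{\ell_1}+o_{\mathbb P}(1).$$
With $\varepsilon=\Sigma^{-1/2}y$, which is standard Gaussian, the log ratio is
$$\tfrac12\varepsilon'\{I-(I+B_k)^{-1}\}\varepsilon-\tfrac12\log\det(I+B_k)=\tfrac12(\varepsilon'B_k\varepsilon-\operatorname{tr}B_k)-\tfrac14\|B_k\|_F^2+o_{\mathbb P}(1).$$
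Lemma A.2 proves the claim.

*Step 2: the Bayes risk.* For a probability measure $\mu$, let
$$\mathcal R_R(\mu)=\inf_x\int(L(x-s)\wedge R)\,\mu(ds).$$
Since $L\wedge R$ is bounded and Lipschitz, $\mathcal R_R$ is bounded and weakly continuous. Put the uniform prior on the dates $T_1^0+\lfloor ih\ell_1\rfloor$, $|i|\le N$, where $h>0$ and $Nh<K$. The supremum risk is at least the Bayes risk, up to $o(1)$.

By Step 1, the Bayes risk converges to the average over $|i|\le N$ of $\mathbb E\mathcal R_R(\mu_i)$. Here $\mu_i$ has weights proportional to $\mathcal Z(\iota h)$ at the points $\iota h$ with $|\iota+i|\le N$. Let $N\to\infty$ and then $h\to0$. As $\mathcal Z$ is continuous and decays exponentially almost surely, the average tends to $\mathbb E\mathcal R_R(\Pi^*)$.

As $R\to\infty$, near-minimizers in $\mathcal R_R(\Pi^*)$ stay in a compact set. By Dini's theorem, $\mathcal R_R(\Pi^*)$ increases to $\int L(\xi^*-s)\Pi^*(ds)$, and monotone convergence applies.

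It remains to identify the expectation of this integral. By the Cameron–Martin formula, under the measure $\mathcal Z(s)\,d\mathbb P$ the process $\mathcal Z$ has the $\mathbb P$-law of $\mathcal Z(\cdot-s)/\mathcal Z(-s)$. This transformation shifts $\xi^*$ by $s$. Therefore
$$\mathbb E\int L(\xi^*-s)\frac{\mathcal Z(s)}{\int\mathcal Z}\,ds=\int\mathbb E\Big[L(\xi^*)\frac{\mathcal Z(-s)}{\int\mathcal Z}\Big]ds=\mathbb E\,L(\xi^*).\qquad∎$$
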